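\documentclass[10pt]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\lset}{\mathrm{LSE}_T}
\newcommand{\gpos}{\mathrm{GPOS}_T}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bDe}{\bm{\Delta}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
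\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Learning log-sum-exp networks and posynomials from noisy experiments: polynomial-time prediction and the cost of design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a log-sum-exp network with $n$ inputs and $K$ neurons can be learned in polynomial time from noisy evaluations at points chosen in advance. The guarantee holds for every input distribution on a ball and every temperature $T$, with no separation or rank condition on the neurons. The cost is polynomial in $n$, $K$, a bound $L$ on the weights, the radius $\rho$ of the ball, the noise level, and the inverses of the accuracy and of the failure probability. Equivalently, posynomials with real exponents can be learned to small relative error. The predictor is not itself a log-sum-exp network.

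Design calls for accuracy on the whole ball, which can be much more expensive. Let $R=L\rho/T$ and $\Phi=\min\{R,(R^2\log K)^{1/3}\}$. For known $T$, with noise and accuracy of order $T$, and with experiments allowed outside the ball, $n^{O(1)}e^{O(\Phi)}$ experiments and operations suffice to identify the network uniformly on the ball and to minimize it there. If $\Phi$ is large and at most $\min\{n,\sqrt K\}$, then $e^{\Omega(\Phi)}$ experiments are necessary, both for uniform identification by any method and for design from non-adaptive data. Thus, for $K=n$, these tasks have polynomial cost exactly when $T=\Omega(L\rho/\log n)$. For $R\ge\log K$, a globally optimal least-squares fit on suitable random inputs attains the same order of exponent.
\end{abstract}

\section{Introduction}

\subsection{Motivation and context}
When a physical process is expensive to simulate, a common strategy is to run a batch of experiments, fit a surrogate model, and optimize the surrogate in place of the process. Calafiore, Gaubert and Possieri \cite{cgp} proposed for this purpose the class $\lset$ of log-sum-exp networks with temperature $T$, and its multiplicative counterpart $\gpos$. These models can be minimized by convex or geometric programming, and \cite{cgp} proves that they approximate every continuous convex, respectively log-log-convex, function on compact convex, respectively log-convex, sets. Differences of such networks are treated in \cite{dlse}.

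These results guarantee that a good model exists and that it can be optimized. They leave open the step in between. Can the model be learned from noisy data in reasonable time? How many experiments are needed before its minimizer can be trusted? The fitting methods of \cite{cgp,magnani,hoburg} are local searches on a nonconvex loss. Moreover, a small validation error says little by itself about a minimizer, which in high dimension is far from all the data.

Several guarantees are available for neighboring models. Max-affine functions can be recovered under Gaussian inputs and nondegeneracy conditions \cite{ghosh}, or fitted from random examples in time $n^{O(1)}2^{(K/\eps)^{O(\log K)}}$ \cite{goel}. With respect to Gaussian inputs, sums of ReLUs can be learned in polynomial time from exact queries \cite{ckm}, and positive sums from random examples \cite{ddwz,zheng}. Query algorithms are also known for one attention head \cite{attention} and for input-convex polynomial networks \cite{tang}. Concerning design, \cite{balkanski} shows that learning a convex function from samples does not imply being able to minimize it, and \cite{doornmalen} determines the cost of uniformly accurate surrogates for Boolean polynomials.

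At a known temperature, exponentiating the output turns our problem into the interpolation of an exponential sum. For exact data this is solved by Prony-type methods \cite{benor,mourrain}. For noisy data and imaginary exponents, \cite{ckps} treats one variable without a frequency gap, and \cite{kalavasis} treats many variables with a gap. These noisy guarantees concern additive errors. In our setting the sum can vary by a factor exponential in $1/T$ over the domain, and both the noise and the required accuracy are \emph{relative}. We know of no earlier polynomial-time guarantee in this setting, and of no earlier matching bounds for design.

\subsection{Contributions}
We assume throughout that the process is a network with at most $K$ neurons and weights of norm at most $L$, up to a small model error, and that the experimenter chooses the inputs.

Our first main result, Theorem~\ref{thm:predict}, is that such a network can be learned in polynomial time under any input distribution on a ball of radius $\rho$. The temperature may be unknown and does not enter the cost. The biases are arbitrary, neurons may nearly coincide, and $K$ may exceed $n$. Corollary~\ref{cor:posy} gives the version for posynomials.

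Our second main result, Theorems~\ref{thm:upper} and~\ref{thm:lower}, determines the cost of uniform identification and of design from a batch of experiments. At known temperature, with noise and accuracy of order $T$, the logarithm of this cost has order
\begin{equation}\label{eq:Phi}
\Phi\doteq\min\{R,(R^2\log K)^{1/3}\},\qquad R=L\rho/T,
\end{equation}
up to an additive $O(\log n)$, provided that $\Phi$ is large and at most $\min\{n,\sqrt K\}$. The upper bound holds for running time as well. It uses experiments outside the design ball, and this cannot be avoided. Finally, Theorem~\ref{thm:ls} shows that the procedure of \cite{cgp}, least squares followed by convex minimization, attains this order of exponent for $R\ge\log K$, if the inputs are suitably drawn and the fit is solved globally.

The main new device is a two-point boundary value problem whose approximate solvability reveals the value of the network at a new input, without recovering any neuron. Its analysis uses both the positivity of the terms and the convexity of the network. Other ingredients are borrowed. Representing hidden states in a barycentric spanner \cite{awerbuch}, and solving an optimization problem at prediction time to stop errors from compounding, are ideas from the learning of low-rank sequence models \cite{kakade,liumoitra,golowich}. Extrapolation along random lines comes from the self-correction of polynomials \cite{gemmell}. The balance behind \eqref{eq:Phi} is that of the dual Sudakov inequality \cite{pajor}, and the lower bound uses a standard block construction of polytopes close to a ball; see \cite{barany} for that subject.

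\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes the model and records two elementary lemmas. Section~\ref{sec:predict} presents the prediction algorithm. Section~\ref{sec:uniform} gives the upper and lower bounds for uniform identification and design. Section~\ref{sec:ls} treats least-squares training, and Section~\ref{sec:concl} concludes.

\section{Notation and technical preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mB$ for the closed unit ball of $\R^n$, and $\be_1,\dots,\be_n$ for the canonical basis. The letters $c,C$ denote positive absolute constants. Arithmetic operations, comparisons, rounding, evaluations of $\exp$ and $\log$, and random draws have unit cost.

\subsection{Log-sum-exp functions and posynomials}
A function in $\lset$ with $K$ neurons has the form
\begin{equation}\label{eq:lse}
f_T(\bx)=T\log\sum_{k=1}^K\exp\Big(\frac{\inner{\bal^{(k)}}{\bx}+\beta_k}{T}\Big).
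\end{equation}
For $T=0$ we take the max-affine limit. Weights may be repeated, so $K\ge2$ is only an upper bound on the width. The class $\gpos$ consists of the functions $\psi_T(\bz)=\exp f_T(\log\bz)$ on the positive orthant. For $T=1$ these are the posynomials.

Normalize the $K$ terms in \eqref{eq:lse} to a probability vector. Then $\nabla f_T$ and $T\nabla^2f_T$ are the mean and the covariance of the $\bal^{(k)}$, and $\partial f_T/\partial T$ is the entropy of this vector. Hence, if all $\|\bal^{(k)}\|\le L$,
\begin{gather}
\|\nabla f_T\|\le L,\qquad 0\preceq\nabla^2f_T\preceq (L^2/T)I,\label{eq:smooth}\\
|f_T-f_{T'}|\le|T-T'|\log K\qquad(T,T'\ge0).\label{eq:temp}
\end{gather}

For $R\ge1$, let $\mF(n,K,R)$ be the set of functions
\[
f(\bx)=\log\sum_{k=1}^K e^{\inner{\ba_k}{\bx}+b_k},\qquad\|\ba_k\|\le R,\quad b_k\in\R.
\]
The function $f_T(\rho\bx)/T$ belongs to this set when $R\ge L\rho/T$. Statements about $\mF(n,K,R)$ on $\mB$ are thus statements about $\lset$ on $\rho\mB$, with errors and noise measured in units of $T$.

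\subsection{Experiments}\label{subsec:exp}
An \emph{experiment} on $f$ at $\bx$ returns $\tilde f(\bx)$ plus independent $\mN(0,\nu^2)$ noise. Here $\tilde f$ is a fixed measurable function with $|\tilde f-f|\le\delta$ wherever an experiment is made. We call $\nu$ the \emph{noise level} and $\delta$ the \emph{model error}. Experiments are \emph{non-adaptive} if their locations are chosen before any outcome is seen. The algorithms know $\nu$ and the bounds that define the class.

A number is a \emph{$\delta$-accurate value} at $\bx$ if it is within $\delta$ of $f(\bx)$. Given $q$ points, averaging $O(1+\nu^2\delta^{-2}\log(2q/\zeta))$ experiments at each yields $2\delta$-accurate values at all of them, with probability at least $1-\zeta$. In the analysis of our algorithms we therefore work with accurate values and leave this replication implicit.

\subsection{Two elementary lemmas}
The first lemma is the maximal volume argument behind barycentric spanners \cite{awerbuch}.

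\begin{lem}\label{lem:span}
Let $\bu_0,\dots,\bu_S$ be i.i.d.\ random vectors in $\R^K$. With probability at least $1-K/(S+1)$, one has $\bu_0=\sum_{i=1}^Sc_i\bu_i$ with $\sum_ic_i^2\le K$.
\end{lem}
\begin{proof}
Among the $S+1$ vectors, choose a basis of their span with maximal volume. By Cramer's rule, each remaining vector is a combination of the at most $K$ basis vectors, with coefficients in $[-1,1]$. So at most $K$ indices lack the required representation in terms of the others. By symmetry, all indices are equally likely to lack it.
\end{proof}

For an integer $d\ge1$ and $i=0,\dots,d$, let
\begin{equation}\label{eq:nodes}
t_i\doteq1+\frac id,\qquad\omega_i\doteq\prod_{j\ne i}\frac{t_j}{t_j-t_i}.
\end{equation}

\begin{lem}\label{lem:extra}
One has $\sum_i|\omega_i|\le e^{5d/2}$, and
\[
\Big|1-\sum_{i=0}^d\omega_ie^{t_is}\Big|\le e^{-d/2}\qquad\text{for }|s|\le d/15.
\]
\end{lem}
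\begin{proof}
Since $|\omega_i|\le(2d)^d/(i!\,(d-i)!)$, the first sum is at most $(4d)^d/d!\le(4e)^d\le e^{5d/2}$. The second sum is the value at $0$ of the Lagrange interpolant of $t\mapsto e^{ts}$ at the nodes $t_i$. The remainder formula bounds its error by
\[
e^{2|s|}\frac{(2|s|)^{d+1}}{(d+1)!}\le e^{2d/15}\Big(\frac{2e}{15}\Big)^{d+1}\le e^{-d/2},
\]
because $2e/15<1/e$.
\end{proof}

\section{Prediction of $\lset$ and $\gpos$ functions}\label{sec:predict}

In this section we first show that certain inner products of hidden vectors are observable. We then build a predictor from them, and finally remove the dependence on the temperature.

\subsection{Gram matrices from midpoint experiments}
Let $f\in\mF(n,K,R)$. Define the unit vector $\bu(\bx)\in\R^K$ by
\[
u_k(\bx)\doteq\exp\big(\tfrac12(\inner{\ba_k}{\bx}+b_k-f(\bx))\big).
\]
Let $A(\bv)$ be the diagonal matrix with entries $\inner{\ba_k}{\bv}/2$. Put $A_0\doteq I$ and $A_r\doteq A(\be_r)$ for $r=1,\dots,n$. Direct substitution gives
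\begin{align}
e^{A(\bv)}\bu(\bx)&=e^{(f(\bx+\bv)-f(\bx))/2}\,\bu(\bx+\bv),\label{eq:shift}\\
\inner{\bu(\bx)}{\bu(\bx')}&=e^{f((\bx+\bx')/2)-f(\bx)/2-f(\bx')/2}.\label{eq:mid}
\end{align}

\begin{lem}\label{lem:gram}
Let $\bw_1,\dots,\bw_M\in\mB$ and $\kappa\in(0,1]$. Let $G$ be the Gram matrix of the vectors $A_r\bu(\bw_i)$, $0\le r\le n$, $1\le i\le M$. From $\delta$-accurate values at no more than $M^2(n+1)^2$ prescribed points of $2\mB$, including the $\bw_i$, one can compute a symmetric matrix $\tilde G$ with
\[
G\preceq\tilde G\preceq G+\kappa I.
\]
Here $\delta\le\kappa$, and $1/\delta$ is polynomial in $n,M,R,1/\kappa$.
\end{lem}
\begin{proof}
Put $\gamma=\kappa/(2M(n+1))$, $h=\gamma/(2R^3)$ and $\delta=\gamma h^2/80$. Let $D_0=I$ and $D_r=(e^{hA_r}-I)/h$ for $r\ge1$. Then $\|D_r-A_r\|\le hR^2/4$ and $\|D_r\|,\|A_r\|\le R$, so $\|D_rD_s-A_rA_s\|\le hR^3$.

By \eqref{eq:shift} and \eqref{eq:mid}, $\inner{D_r\bu(\bw_i)}{D_s\bu(\bw_j)}$ is a combination, with coefficients of modulus at most $h^{-2}$, of at most four numbers
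\[
\exp\Big(f\Big(\frac{\bw_i+\bw_j+h\be+h\be'}2\Big)-\frac{f(\bw_i)+f(\bw_j)}2\Big),
\]
where $\be,\be'\in\{\bm0,\be_1,\dots,\be_n\}$. Each of these is at most $e^{hR}\le e$, so $\delta$-accurate values determine it within $e(e^{2\delta}-1)\le10\delta$. We obtain each entry of $G$ within $hR^3+40\delta/h^2=\gamma$. The resulting symmetric matrix is within $\kappa/2$ of $G$ in norm, and we add $(\kappa/2)I$ to it.
\end{proof}

Let $U$ be the matrix with columns $\bu(\bw_i)$. For $\bc,\bc'\in\R^M$ and $\bv\in\R^n$, let $Q_{\bv}(\bc,\bc')$ be the square root of the quadratic form $\tilde G$ evaluated at $(\bc,v_1\bc',\dots,v_n\bc')$. Write $Q(\bc)\doteq Q_{\bv}(\bc,\bm0)$. These quantities are computable from the data, although $U$ and $A(\bv)$ are unknown, and
\begin{multline}\label{eq:Q}
0\le Q_{\bv}(\bc,\bc')^2-\|U\bc+A(\bv)U\bc'\|^2\\
\le\kappa\big(\|\bc\|^2+\|\bv\|^2\|\bc'\|^2\big).
\end{multline}

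\subsection{Prediction at a known temperature}
By \eqref{eq:shift}, a multiple of $\bu$ obeys a linear differential equation along any segment. It is tempting to integrate this equation from a sample to the new input $\bx$. This is unstable: a neuron that is invisible at the sample may dominate at $\bx$. We ask instead for approximate solutions that start from \emph{all} the samples and end at \emph{one common vector}. Each relevant coordinate of that vector is then controlled by a sample at which the corresponding neuron is visible.

Let $\mD$ be a distribution on $\mB$, and let $\eps,\zeta\in(0,1]$. Set
\begin{align*}
m&=\lceil2K/\zeta\rceil,&N&=\lceil3000\,mR^4/\eps^3\rceil,\\
S&=\lceil2mNK/\zeta\rceil,&\kappa&=1/(KN^4).
\end{align*}
Draw $\bz_1,\dots,\bz_m$ and $\bx'_1,\dots,\bx'_S$ independently from $\mD$. Let the list $\bw_1,\dots,\bw_M$ consist of $\bz_1,\dots,\bz_m$, followed by the points
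\[
\bz_j+\tfrac lN(\bx'_i-\bz_j),\qquad j\le m,\quad1\le l\le N,\quad i\le S.
\]
Training consists of applying Lemma~\ref{lem:gram} to this list. Let $y_j$ be the value obtained at $\bz_j$.

Given $\bx\in\mB$ and a trial value $\lambda$, put $\bv_j=\bx-\bz_j$ and $\theta_j=(\lambda-y_j)/2$. Define
\begin{equation}\label{eq:J}
J(\bx,\lambda)\doteq\min\Big\{Q(\bc)^2+N^2\sum_{j=1}^m\sum_{l=0}^{N-1}Q_{j,l}^2\Big\},
\end{equation}
where
\[
Q_{j,l}\doteq Q_{\bv_j}\Big(\bc_{j,l+1}-\big(1-\tfrac{\theta_j}N\big)\bc_{j,l},\,-\tfrac1N\bc_{j,l}\Big).
\]
The minimum is over $\bc$ and the $\bc_{j,l}$ in $\R^M$, subject to two boundary conditions for each $j$: the vector $\bc_{j,0}$ is the $j$th canonical vector, and $\bc_{j,N}=\bc$. This is a linear least-squares problem. The predictor $\hat f(\bx)$ is the smallest $\lambda$ in the grid
\[
\Lambda\doteq\{\lambda\in y_1+\tfrac\eps2\mathbb Z:\ |\lambda-y_1|\le2R+2\}
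\]
for which $J(\bx,\lambda)\le1$. If there is none, we set $\hat f(\bx)=y_1$.

\begin{prop}\label{prop:core}
Let $f\in\mF(n,K,R)$, and let $\bx\sim\mD$ be independent of the training points. With probability at least $1-\zeta$ over these points and $\bx$, one has $|\hat f(\bx)-f(\bx)|\le\eps$ for every choice of $\delta$-accurate values. The number of values, the time for training and for evaluating $\hat f$, and $1/\delta$ are polynomial in $n,K,R,1/\eps,1/\zeta$.
\end{prop}
\begin{proof}
The bounds on the cost follow from the construction, with $\delta\le\kappa\le1/N$ as in Lemma~\ref{lem:gram}. Since $f$ is $R$-Lipschitz, for $\lambda\in\Lambda$ both $|\lambda-y_j|$ and $|\lambda-f(\bz_j)|$ are at most $7R$. Hence the diagonal matrices
\[
V_j\doteq A(\bv_j)-\theta_jI,\qquad V_j'\doteq A(\bv_j)-\tfrac{\lambda-f(\bz_j)}2I
\]
have norm at most $5R$. They differ by at most $\delta/2$. For any admissible coefficients in \eqref{eq:J}, put
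\[
\bxi_{j,l}=U\bc_{j,l},\qquad\bDe_{j,l}=\bxi_{j,l+1}-(I+V_j/N)\bxi_{j,l}.
\]
Inequality \eqref{eq:Q} compares $Q_{j,l}$ with $\|\bDe_{j,l}\|$.

\emph{Step 1: two likely events.}
Let $\tau=\sqrt{\eps/(8K)}$. Call neuron $k$ \emph{visible} if $u_k(\bz_j)\ge\tau$ for some $j$. With $\pi_k=\mD\{u_k\ge\tau\}$, the probability that some invisible neuron has $u_k(\bx)\ge\tau$ is at most $\sum_k\pi_k(1-\pi_k)^m\le K/(m+1)$. So, with probability at least $1-\zeta/2$,
\begin{equation}\label{eq:visible}
\sum_{k\text{ visible}}u_k(\bx)^2\ge1-\eps/8.
\end{equation}
Next, let $\bx_{j,l}=\bz_j+(l/N)\bv_j$. Condition on the $\bz_j$, and apply Lemma~\ref{lem:span} for each $j$ and each $l\ge1$. With probability at least $1-mNK/(S+1)\ge1-\zeta/2$,
\begin{equation}\label{eq:spanned}
\bu(\bx_{j,l})\in\{U\bc:\|\bc\|^2\le K\}\quad\text{for all }j,l.
\end{equation}
From now on assume \eqref{eq:visible} and \eqref{eq:spanned}.

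\emph{Step 2: a value just above $f(\bx)$ is accepted.}
Choose $\lambda\in\Lambda$ with $\eps/2\le\lambda-f(\bx)\le\eps$. For $t=l/N$, identity \eqref{eq:shift} gives $e^{tV_j'}\bu(\bz_j)=\sigma_{j,l}\bu(\bx_{j,l})$, where
\[
2\log\sigma_{j,l}=f(\bx_{j,l})-(1-t)f(\bz_j)-t\lambda\le0
\]
by the convexity of $f$. For $l=N$ this vector equals $e^{(f(\bx)-\lambda)/2}\bu(\bx)$, which does not depend on $j$. By \eqref{eq:spanned}, there are therefore admissible coefficients with $\bxi_{j,l}=e^{tV'_j}\bu(\bz_j)$ and $\|\bc_{j,l}\|^2\le K$. As $\|\bxi_{j,l}\|\le1$,
\[
\|\bDe_{j,l}\|\le\|e^{V_j'/N}-I-V_j/N\|\le(25R^2+1)/N^2.
\]
By \eqref{eq:Q}, $Q_{j,l}\le\|\bDe_{j,l}\|+4\sqrt{\kappa K}\le30R^2/N^2$, and $Q(\bc)^2\le e^{-\eps/2}+N^{-4}$. Consequently
\[
J(\bx,\lambda)\le e^{-\eps/2}+901\,mR^4/N\le e^{-\eps/2}+\eps/3\le1.
\]
This proves $\hat f(\bx)\le f(\bx)+\eps$.

\emph{Step 3: no value far below $f(\bx)$ is accepted.}
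Suppose that $\lambda\in\Lambda$ and $J(\bx,\lambda)\le1$. Take minimizing coefficients, and put $\bxi=U\bc$ and $\eta=N^{-1/2}$. By \eqref{eq:Q} and the Cauchy--Schwarz inequality,
\[
\|\bxi\|\le1,\qquad\sum_l\|\bDe_{j,l}\|\le\eta\quad\text{for every }j.
\]
Let $k$ be visible, and choose $j$ with $u_k(\bz_j)\ge\tau$. Let $s$ be the $k$th diagonal entry of $V_j$, and put $q=1+s/N\in[\frac12,\frac32]$. Solving the scalar recursion for coordinate $k$ gives
\begin{align*}
\xi_k&=q^Nu_k(\bz_j)+\sum_{l=0}^{N-1}q^{N-1-l}(\bDe_{j,l})_k\\
&\ge q^Nu_k(\bz_j)-(1+q^N)\eta\\
&\ge q^Nu_k(\bz_j)(1-\eta/\tau)-\eta.
\end{align*}
Here $\eta/\tau\le\eps/16$, because $N\ge3000K/\eps^3$. Moreover $q^N\ge e^{s-25R^2/N}$, and \eqref{eq:shift} gives
\[
e^su_k(\bz_j)\ge e^{(f(\bx)-\lambda-\delta)/2}u_k(\bx).
\]
We have thus bounded $\xi_k+\eta$ from below by the same positive multiple of $u_k(\bx)$ for all visible $k$. Taking Euclidean norms over these $k$ and using \eqref{eq:visible},
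\[
1+\eta\sqrt K\ge e^{\frac{f(\bx)-\lambda-\delta}2-\frac{25R^2}N}\Big(1-\frac\eps{16}\Big)\sqrt{1-\frac\eps8}.
\]
It follows that
\begin{multline*}
f(\bx)-\lambda\le2\eta\sqrt K+(\delta+50R^2/N)\\
-2\log(1-\eps/16)-\log(1-\eps/8).
\end{multline*}
Each of the four terms is at most $\eps/4$. Hence $\hat f(\bx)\ge f(\bx)-\eps$.
\end{proof}

\subsection{Prediction at an arbitrary temperature}
At very low or very high temperature the network is nearly max-affine, and tangent planes suffice.

\begin{lem}\label{lem:ma}
Let $\bar f$ be a maximum of at most $K$ affine functions with slopes of norm at most $1$. There is a predictor, using non-adaptive values in $2\mB$, for which the conclusions of Proposition~\ref{prop:core} hold with $\bar f$ in place of $f$ and with $R=1$.
\end{lem}
\begin{proof}
We may assume that the affine functions are distinct. Put $m=\lceil2K/\zeta\rceil$, $s=\eps/(8\sqrt n)$, $h=s\zeta/(2mnK)$ and $\delta=\eps h/(14\sqrt n)$. Let each of $\bz_1,\dots,\bz_m$ be a sample from $\mD$ plus an independent uniform vector in $[0,s]^n$. Interpolate the values at $\bz_j,\bz_j+h\be_1,\dots,\bz_j+h\be_n$ by an affine function, and let $\hat f$ be the maximum of the $m$ interpolants.

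Almost surely, a unique term $k_j$ is maximal at $\bz_j$. On almost every line parallel to $\be_r$, the maximal term changes fewer than $K$ times. So $k_j$ fails to be maximal at $\bz_j+h\be_r$ with probability at most $Kh/s$. With probability at least $1-\zeta/2$ there is no such failure for any $j,r$. In that case the $j$th interpolant is within $\delta+6\delta\sqrt n/h\le\eps/2$ of the term $k_j$ on $\mB$. In particular $\hat f\le\bar f+\eps/2$ there.

Perturb $\bx$ in the same way as the samples. As in Step~1, with probability at least $1-\zeta/2$ the maximal term at the perturbed point is some $k_j$. The perturbation has norm at most $\eps/8$, so this term is at least $\bar f(\bx)-\eps/4$ at $\bx$. Hence $\hat f(\bx)\ge\bar f(\bx)-\eps$.
\end{proof}

\begin{thm}[Prediction in polynomial time]\label{thm:predict}
Let $f_T$ be as in \eqref{eq:lse}, with $\|\bal^{(k)}\|\le L$ and with unknown $T\ge0$. Let $\mD$ be any distribution on $\rho\mB$ from which samples can be drawn. For $0<\eps\le L\rho$ and $\zeta\in(0,1]$, put
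\[
P=\Big(\frac{nK(L\rho+\nu)}{\eps\zeta}\Big)^C.
\]
There is an algorithm that makes at most $P$ non-adaptive experiments in $2\rho\mB$, runs in time $P$, and returns a function $\hat f$ that can be evaluated in time $P$. If the model error is at most $\eps/P$, then, with probability at least $1-\zeta$,
\[
\mD\{\bx:|\hat f(\bx)-f_T(\bx)|>\eps\}\le\zeta.
\]
\end{thm}
\begin{proof}
Rescale so that $L=\rho=1$. Put $\eps_0=\eps/4$ and $\zeta_0=\zeta^2/16$. Let $\delta_0\le\eps_0$ be the accuracy of the values required by Lemma~\ref{lem:ma} for $(\eps_0,\zeta_0)$. Set $T_-=\delta_0/(2\log K)$ and $T_+=4/\delta_0$. We build a list of candidate predictors.

The first is that of Lemma~\ref{lem:ma}, computed from $\delta_0/2$-accurate values of $f_T$. If $T\le T_-$, then $f_T$ is within $\delta_0/2$ of its max-affine limit, by \eqref{eq:temp}. If $T\ge T_+$, it is within $\delta_0/2$ of an affine function on $2\mB$, by \eqref{eq:smooth}. In both cases the lemma applies.

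Next, let $\delta_1\le\eps_0$ be the accuracy of the values required by Proposition~\ref{prop:core} for $R=1/T_-$ and $(\eps_0/T_+,\zeta_0)$. Take a grid in $[T_-,T_+]$ of mesh $\delta_1T_-/(2\log K)$. For each $T'$ in the grid, divide $\delta_1T_-/2$-accurate values of $f_T$ by $T'$, run the algorithm of that proposition, and multiply its output by $T'$. If $T\in[T_-,T_+]$ and $T'$ is the nearest grid point, then by \eqref{eq:temp} the inputs are $\delta_1$-accurate values of $f_{T'}/T'\in\mF(n,K,R)$, and $|f_{T'}-f_T|\le\eps_0$.

In every case, Markov's inequality shows that, with probability at least $1-\zeta/4$, some candidate has error above $2\eps_0$ on a set of $\mD$-measure at most $\zeta/4$. The number $q$ of candidates is polynomial. Obtain $\eps_0$-accurate values at $O(\zeta^{-2}\log(2q/\zeta))$ fresh samples, and select a candidate with the fewest residuals above $3\eps_0$ in modulus. By Hoeffding's inequality, with probability at least $1-\zeta/4$, the empirical frequencies of errors above $2\eps_0$ and above $4\eps_0$ are within $\zeta/4$ of their probabilities, for all candidates. The selected candidate then has error above $4\eps_0=\eps$ on a set of measure at most $3\zeta/4$. The remaining failure probability covers the replication of Section~\ref{subsec:exp}.
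\end{proof}

Taking logarithms of inputs and outputs gives the following.

\begin{cor}[Prediction of posynomials]\label{cor:posy}
Let $\psi_T=\exp\circ f_T\circ\log\in\gpos$, with $f_T$, $\eps$, $\zeta$ and $P$ as in Theorem~\ref{thm:predict}. Suppose that evaluations of $\psi_T$ are multiplied by independent factors whose logarithms are $\mN(0,\nu^2)$. For any distribution on $\{\bz:\|\log\bz\|\le\rho\}$ that can be sampled, $P$ evaluations and operations yield, with probability at least $1-\zeta$, a function $\hat\psi$ with $e^{-\eps}\le\hat\psi/\psi_T\le e^{\eps}$ outside a set of measure at most $\zeta$.
\end{cor}

\begin{rem}
The freedom to choose the inputs is likely to be essential. On $\{0,1\}^n$, a formula in disjunctive normal form equals $\max\{0,1-N_1,\dots,1-N_{K-1}\}$, where the affine function $N_k$ counts the violated literals of the $k$th term. A version of Theorem~\ref{thm:predict} using only random labeled examples would learn such formulas in polynomial time. This is impossible under the complexity assumption of \cite{daniely}.
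\end{rem}

\section{Uniform identification and design}\label{sec:uniform}

The exceptional set in Theorem~\ref{thm:predict} may contain the minimizer. We now consider two stronger tasks for $f\in\mF(n,K,R)$. \emph{Uniform identification} asks for $\hat f$ with $\sup_{\mB}|\hat f-f|\le\eps$. \emph{Design} on a nonempty closed convex set $\mathcal X\subset\mB$ asks for $\hat\bx\in\mathcal X$ with $f(\hat\bx)\le\min_{\mathcal X}f+\eps$. Throughout, $\Phi=\min\{R,(R^2\log K)^{1/3}\}$.

\subsection{From random inputs to all inputs}
For $\eps\in(0,1]$, let
\begin{equation}\label{eq:d}
d=\big\lceil\max\{(450R^2\log(32K))^{1/3},\,2\log(12/\eps)\}\big\rceil,
\end{equation}
so that $d\ge13$. With $t_i$ as in \eqref{eq:nodes}, let $\mu_d$ be the uniform mixture of the Gaussian laws $\gamma_i=\mN(\bm0,t_i^2I/d)$, $i=0,\dots,d$.

\begin{prop}\label{prop:correct}
Let $f\in\mF(n,K,R)$, and let $g:\R^n\to\R$ be measurable, with
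\begin{equation}\label{eq:close}
\mu_d\{|g-f|>e^{-4d}\}\le e^{-4d}.
\end{equation}
For each $\bx\in\mB$, with probability at least $7/8$ over $\bY\sim\mN(\bm0,I/d)$, the number $\Sigma(\bx)\doteq\sum_i\omega_ie^{g(\bx+t_i\bY)}$ satisfies
\begin{equation}\label{eq:rel}
|e^{-f(\bx)}\Sigma(\bx)-1|\le3e^{-d/2}.
\end{equation}
If, in addition, $g\in\mF(n,K,R)$, then $\sup_{\mB}|g-f|\le\eps$.
\end{prop}
\begin{proof}
The probability that $|\inner{\ba_k}{\bY}|>d/15$ for some $k$ is at most $2Ke^{-d^3/(450R^2)}\le1/16$.

Let $E$ be the set in \eqref{eq:close}. The density of $\bx+t_i\bY$ with respect to $\gamma_i$ has second moment $e^{d\|\bx\|^2/t_i^2}\le e^d$. By two applications of the Cauchy--Schwarz inequality, the probability that some $\bx+t_i\bY$ lies in $E$ is at most
\[
\sum_i\sqrt{e^d\gamma_i(E)}\le(d+1)\sqrt{e^d\mu_d(E)}\le1/16.
\]

Suppose that neither event occurs. Apply Lemma~\ref{lem:extra} with $s=\inner{\ba_k}{\bY}$ to each positive term of $e^f$. This gives
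\[
\Big|\sum_i\omega_ie^{f(\bx+t_i\bY)}-e^{f(\bx)}\Big|\le e^{-d/2}e^{f(\bx)}.
\]
Also $f(\bx+t_i\bY)\le f(\bx)+2d/15$. Replacing $f$ by $g$ in the sum therefore changes it by at most $2e^{-4d}e^{5d/2}e^{2d/15}e^{f(\bx)}\le2e^{-d/2}e^{f(\bx)}$. This proves \eqref{eq:rel}.

If $g\in\mF(n,K,R)$, apply this result to the pair $(g,g)$ as well. Some $\bY$ works for both pairs. Then $\log\Sigma(\bx)$ is within $6e^{-d/2}\le\eps/2$ of both $f(\bx)$ and $g(\bx)$.
\end{proof}

We shall use a truncation of $\mu_d$. Put $\bar\rho=7\sqrt n$, and let $\mD_d$ be the law obtained by replacing a sample of $\mu_d$ with $\bm0$ whenever it falls outside $\bar\rho\mB$. A standard Gaussian vector has norm above $\sqrt n+\sqrt{10d}$ with probability at most $e^{-5d}$, and $2(\sqrt n+\sqrt{10d})/\sqrt d\le\bar\rho$. Hence \eqref{eq:close} follows from
\begin{equation}\label{eq:closeD}
\mD_d\{|g-f|>e^{-4d}\}\le e^{-5d}.
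\end{equation}

\subsection{The upper bound}

\begin{thm}[Uniform identification and design]\label{thm:upper}
Let $f\in\mF(n,K,R)$ and $\eps,\zeta\in(0,1]$, and put
\[
P=\Big(\frac{n(1+\nu)}{\eps\zeta}\Big)^Ce^{C\Phi}.
\]
Suppose that the model error is at most $1/P$. There is an algorithm that makes at most $P$ non-adaptive experiments in $\R^n$, runs in time $P$, and achieves both of the following with probability at least $1-\zeta$.
\begin{enumerate}
\item[(a)] It returns $\hat f$, which can be evaluated in time $P$, with $\sup_{\mB}|\hat f-f|\le\eps$.
\item[(b)] For every nonempty closed convex $\mathcal X\subset\mB$, it can then solve the design problem to accuracy $\eps$, using at most $P$ operations and projections onto $\mathcal X$, and no further experiment.
\end{enumerate}
\end{thm}
\begin{proof}
We first construct a random estimate $\Sigma$ that satisfies \eqref{eq:rel} with probability at least $7/8$ at each fixed $\bx\in\mB$, for some $d$ with $2\log(12/\eps)\le d=O(\Phi+\log(1/\eps))$.

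\emph{Case $R\ge\log K$.} Here $\Phi=(R^2\log K)^{1/3}$, and both $K$ and $R$ are $e^{O(\Phi)}$. Take $d$ as in \eqref{eq:d}. Apply Proposition~\ref{prop:core} to $f(\bar\rho\,\cdot)\in\mF(n,K,\bar\rho R)$ and to the rescaled law $\mD_d$, with accuracy $e^{-4d}$ and failure probability $\zeta e^{-5d}/3$. Undo the scaling, and extend the predictor by zero outside $\bar\rho\mB$ to obtain $g$. By Markov's inequality, \eqref{eq:closeD} holds with probability at least $1-\zeta/3$. Given such a $g$, Proposition~\ref{prop:correct} provides $\Sigma$, and fresh vectors $\bY$ provide independent copies of it.

\emph{Case $R<\log K$.} Here $\Phi=R$, and we need an estimate whose cost does not depend on $K$. Take $d=\lceil\max\{3R,2\log(12/\eps)\}\rceil\ge5$. Let $\bZ_i\sim\mN(\bm0,t_iI/d)$, and put
\begin{align*}
w_i&=\exp\big(\tfrac d{t_i}(\inner{\bx}{\bZ_i}-\tfrac12\|\bx\|^2)\big),\\
X&=\textstyle\sum_i\omega_iw_ie^{f(\bZ_i)}.
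\end{align*}
Since $w_i$ is the likelihood ratio of a shift by $\bx$,
\[
\E X=\sum_ke^{\inner{\ba_k}{\bx}+b_k}\sum_i\omega_ie^{t_i\|\ba_k\|^2/(2d)}.
\]
As $\|\ba_k\|^2/(2d)\le d/18$, Lemma~\ref{lem:extra} gives $|e^{-f(\bx)}\E X-1|\le e^{-d/2}$.

The $L^4$ norm of $w_i$ is at most $e^{3d/2}$. By Minkowski's inequality, that of $e^{f(\bZ_i)}$ is at most $e^{f(\bm0)+4R^2/d}\le e^{f(\bx)+d}$. Hence $\sum_i|\omega_i|w_ie^{f(\bZ_i)}$ has $L^2$ norm at most $e^{6d}e^{f(\bx)}$. Let $\Sigma(\bx)$ be the average of $\lceil e^{14d}\rceil$ independent copies of $X$, computed from $e^{-8d}$-accurate values. By Chebyshev's inequality, the sampling error exceeds $e^{-d/2}e^{f(\bx)}$ with probability at most $e^{-d}$. By Markov's inequality, the largest error that the inexact values can cause exceeds the same amount with probability at most $2e^{-3d/2}$. These probabilities add up to less than $1/8$. The points $\bZ_i$ do not depend on $\bx$, and fresh points provide independent repetitions.

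\emph{Proof of (a).} Consider the grid $\mB\cap\frac{\eps}{2R\sqrt n}\mathbb Z^n$. Take the median of $O(n\log(2nR/\eps)+\log(1/\zeta))$ independent repetitions of $\Sigma$. By Hoeffding's inequality and a union bound, it satisfies \eqref{eq:rel} at all grid points with probability at least $1-\zeta/3$. To define $\hat f(\bx)$, round the coordinates of $\bx$ toward zero onto the grid and take the logarithm of the median there (or $0$ if the median is not positive). The error is at most $\eps/2+6e^{-d/2}\le\eps$. The remaining probability $\zeta/3$ covers replication, and all costs have the stated form.

\emph{Proof of (b).} Put $h=\eps/(16R^2\sqrt n)$, and apply (a) with accuracy $\eps_1=\eps h/(16\sqrt n)$. This only changes $C$. For $\bx\in\mB$, take forward differences of $\hat f$ with step $h$ at $(1-h)\bx$. By \eqref{eq:smooth}, they estimate $\nabla f(\bx)$ within
\[
R^2h+\sqrt n\,(R^2h/2+2\eps_1/h)\le\eps/4.
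\]
Run $q$ projected gradient steps on $\mathcal X$ with these estimates, which have norm at most $2R$, and with step size $1/(R\sqrt q)$. Since $\mathcal X$ has diameter at most $2$, the usual telescoping of squared distances to a minimizer shows that the average iterate is suboptimal by at most $4R/\sqrt q+\eps/2$. Take $q=\lceil64R^2/\eps^2\rceil$.
\end{proof}

\subsection{The lower bound}
We next show that the order of the exponent cannot be improved, even with exponentially small noise and unlimited computation. Most of the neurons will form a wall, behind which one more neuron is hidden.

\begin{thm}[Necessary number of experiments]\label{thm:lower}
Let $\Phi_*=\min\{\Phi,n,\sqrt K\}$. Suppose that $\Phi_*\ge C$, $\nu\ge e^{-c\Phi_*}$ and $\eps\le c\Phi_*$, and that there is no model error. Each of the following tasks requires at least $e^{c\Phi_*}$ experiments, if it is to be solved to accuracy $\eps$ with probability at least $2/3$ for every $f\in\mF(n,K,R)$:
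\begin{enumerate}
\item[(a)] uniform identification, with adaptive experiments anywhere in $\R^n$;
\item[(b)] design on $\mB$, with non-adaptive experiments anywhere in $\R^n$.
\end{enumerate}
\end{thm}
\begin{proof}
We take $c=2^{-15}$ and $C=2^{20}$, with no attempt at optimization. Put
\begin{gather*}
\ell=\min\{\log K,2^{-14}\Phi_*\},\quad q=\lfloor\ell/4\rfloor,\quad p=\lfloor\Phi_*/\ell\rfloor,\\
n_0=pq,\qquad H=R/(2\sqrt p).
\end{gather*}
Then $\ell\ge4$ and $\Phi_*/16\le n_0\le\Phi_*/4<n$. The definition of $\Phi$ gives $\Phi_*^3\le2^{14}R^2\ell$, so $H\ge\Phi_*/256\ge64\ell$. Also $\Phi_*\le e^{\ell/2}$, so $p5^q+3\le e^\ell\le K$.

Let $\bx'$ denote the first $n_0$ coordinates of $\bx$, and split them into $p$ blocks of size $q$. In each block choose a $1/2$-net of the unit sphere with at most $5^q$ points. Let $\mathcal U\subset\R^{n_0}$ be the union of these nets, and define
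\[
W(\bx')=\log\sum_{\bu\in\mathcal U}e^{R\inner{\bu}{\bx'}}.
\]
Some block of $\bx'$ has norm at least $\|\bx'\|/\sqrt p$, so $W(\bx')\ge H\|\bx'\|$. Let $\bv$ be uniform on $\{\pm n_0^{-1/2}\}^{n_0}$. Its blocks have norm $1/\sqrt p$, so $W(\bv)\le2H+\log|\mathcal U|$.

Say that $\bx$ \emph{exposes} $\bv$ if $\|\bx'\|\le3$ and $\inner{\bv}{\bx'}>1/4$. By Hoeffding's inequality, a fixed $\bx$ exposes $\bv$ with probability at most $e^{-n_0/288}$.

\emph{Proof of (a).} Define
\begin{align*}
f_\circ(\bx)&=\log\big(1+e^{W(\bx')-2H}\big),\\
h_{\bv}(\bx)&=\tfrac H4\big(\inner{\bv}{\bx'}-\tfrac12\big),\qquad f_{\bv}=\log(e^{f_\circ}+e^{h_{\bv}}).
\end{align*}
Both $f_\circ$ and $f_{\bv}$ belong to $\mF(n,K,R)$. At the point $(\bv,\bm0)\in\mB$ we have $f_\circ\le\ell\le H/64$ and $f_{\bv}\ge H/8$. Since $\eps<H/64$, no output is correct for both functions.

Note that $f_\circ(\bx)\ge\max\{0,H(\|\bx'\|-2)\}$. If $\|\bx'\|>3$, then $h_{\bv}-f_\circ\le-3H/8$. If $\inner{\bv}{\bx'}\le1/4$, then $h_{\bv}-f_\circ\le-H/16$. Thus $0\le f_{\bv}-f_\circ\le e^{-H/16}$ at every point that does not expose $\bv$.

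Run an algorithm with $m$ experiments on both functions, with the same internal randomness. As long as the histories agree and $\bv$ is not exposed, the next two Gaussian outcomes can be coupled to coincide, except with probability at most $e^{-H/16}/\nu$. The law of the run on $f_\circ$ does not depend on $\bv$. So the total variation distance between the two runs, averaged over $\bv$, is at most
\begin{equation}\label{eq:tv}
m\big(e^{-n_0/288}+e^{-H/16}/\nu\big)\le2me^{-7c\Phi_*}.
\end{equation}
Success on both functions forces this distance to be at least $1/3$ for every $\bv$. Hence $m\ge e^{c\Phi_*}$.

\emph{Proof of (b).} Let $z$ be coordinate $n_0+1$ of $\bx$, and define
\begin{align*}
g_{\bv}(\bx)&=\log\big(e^{W(\bx'-\bv/2)}+e^{H(z-1)}+e^{-H(z+1)}\big),\\
h^\pm(\bx)&=\tfrac H{32}(1\pm2z),\qquad f_{\bv}^\pm=\log(e^{g_{\bv}}+e^{h^\pm}).
\end{align*}
Again $f_{\bv}^\pm\in\mF(n,K,R)$. At $(\bv/2,\mp\frac12,\bm0)\in\mB$ every exponential term of $f_{\bv}^\pm$ is at most $1$, so $\min_{\mB}f_{\bv}^\pm\le\ell\le H/64$. On the other hand, $f_{\bv}^\pm\ge H/32$ whenever $\pm z\ge0$. A correct design must therefore have $z<0$ for $f_{\bv}^+$, and $z>0$ for $f_{\bv}^-$.

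If $\bx$ does not expose $\bv$, then $\|\bx'-\bv/2\|\ge1/4$, so $g_{\bv}(\bx)\ge\max\{H/4,H(|z|-1)\}$. Treating $|z|\le2$ and $|z|>2$ separately, we get $h^\pm-g_{\bv}\le-H/16$. Hence $|f_{\bv}^+-f_{\bv}^-|\le e^{-H/16}$ at $\bx$. The locations of non-adaptive experiments are independent of $\bv$. So \eqref{eq:tv} also bounds the average distance between the runs on $f_{\bv}^+$ and $f_{\bv}^-$, and we conclude as before.
\end{proof}

\begin{cor}[The critical temperature]\label{cor:threshold}
Let $\eps=\nu=1$, and let $m^\star$ be the least number of experiments for either task in Theorem~\ref{thm:lower}. If $C\le\Phi\le\min\{n,\sqrt K\}$, then
\[
e^{c\Phi}\le m^\star\le n^Ce^{C\Phi}.
\]
If $K=n\to\infty$ and $R=R(n)\ge1$, then $m^\star$ is polynomially bounded in $n$ if and only if $R=O(\log n)$.
\end{cor}
\begin{proof}
The first claim combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. If $R=O(\log n)$, then $\Phi=O(\log n)$. If $R/\log n\to\infty$ along a subsequence, then $\Phi_*/\log n\to\infty$ along it.
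\end{proof}

\begin{rem}
Experiments outside the design ball are needed in Theorem~\ref{thm:upper}(a). Compare the zero function with $\log(1+e^{R(\inner{\bv}{\bx}-1/2)})$, where $\bv$ is uniform on $\{\pm n^{-1/2}\}^n$. They differ by at least $R/2$ at $\bv$. At a fixed $\bx\in\mB$ they differ by at most $e^{-R/4}$, except with probability $e^{-n/32}$. For $\nu=1$ and $\eps<R/4$, the coupling above shows that uniform identification from experiments in $\mB$ requires at least $\frac16e^{\min\{n/32,R/4\}}$ of them, already for $K=2$.
\end{rem}

\begin{rem}
Non-adaptivity is essential in Theorem~\ref{thm:lower}(b), since a Lipschitz convex function can be minimized with polynomially many adaptive noisy evaluations \cite{agarwal}. The theorem measures the price of collecting all the data before optimizing.
\end{rem}

\section{Relation with least-squares training}\label{sec:ls}

The method of \cite{cgp} fits a network to random data and then minimizes it. Proposition~\ref{prop:correct} gives this method a guarantee, once the inputs are drawn from $\mD_d$. Let $\mF_0$ be the set of $g\in\mF(n,K,R)$ with $|g(\bm0)|\le R$. The target can be brought into $\mF_0$ by subtracting a rough estimate of $f(\bm0)$.

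\begin{thm}[Fit, then optimize]\label{thm:ls}
Let $f\in\mF_0$ and $\eps,\zeta\in(0,1]$, let $d$ be as in \eqref{eq:d}, and put
\[
P=\Big(\frac{nK(1+\nu)}{\eps\zeta}\Big)^Ce^{C\Phi}.
\]
Let $y_1,\dots,y_m$ be the outcomes of $m\ge P$ experiments at independent inputs $\bx_i\sim\mD_d$, with model error at most $1/P$. With probability at least $1-\zeta$, every $g\in\mF_0$ whose loss $\frac1m\sum_i(g(\bx_i)-y_i)^2$ is within $e^{-14d}$ of the infimum over $\mF_0$ satisfies $\sup_{\mB}|g-f|\le\eps$. Every minimizer of such a $g$ on a closed set $\mathcal X\subset\mB$ is then $2\eps$-optimal for $f$ on $\mathcal X$.
\end{thm}
\begin{proof}
On $\bar\rho\mB$ we have $|g-f|\le H_0\doteq2R(1+\bar\rho)$ for all $g\in\mF_0$. The loss of $g$ minus that of $f$ is
\[
\mathcal E(g)=\frac1m\sum_i\big[(g-f)^2(\bx_i)-2(y_i-f(\bx_i))(g-f)(\bx_i)\big].
\]
We claim that, with probability at least $1-\zeta$,
\begin{equation}\label{eq:dev}
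\sup_{g\in\mF_0}\Big|\mathcal E(g)-\int(g-f)^2\,\mathrm d\mD_d\Big|\le e^{-14d}.
\end{equation}

Fix $\theta\in(0,1)$. The biases of $g\in\mF_0$ are at most $R$, and $g\ge-R-R\bar\rho$ on $\bar\rho\mB$. Raising all biases below $-R-2R\bar\rho-\log(K/\theta)$ to that level thus changes $g$ by at most $\theta$ on $\bar\rho\mB$. Rounding the weights within $\theta/\bar\rho$ and the biases within $\theta$ changes it by at most $2\theta$ more. This gives a uniform $3\theta$-net of $\mF_0$ whose cardinality has logarithm $O(nK\log(nKR/\theta))$.

For a fixed element of the net, the model error $\delta$ contributes $O(\delta H_0)$ to $\mathcal E$. Without it, the summands are independent, have mean $\int(g-f)^2\,\mathrm d\mD_d$, and are sub-Gaussian with parameter $O(H_0^2+\nu H_0)$. With probability at least $1-\zeta/2$, the mean of the $|y_i-f(\bx_i)|$ is at most $\delta+2\nu/\zeta$. In that case, passing from $g$ to the net changes the expression in \eqref{eq:dev} by $O(\theta(H_0+\nu/\zeta))$. Take $\theta$ to be a small multiple of $e^{-14d}/(H_0+\nu/\zeta)$. Since $d=O(\Phi+\log(K/\eps))$, a union bound over the net proves \eqref{eq:dev} when $C$ is large enough.

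A function $g$ as in the statement has $\mathcal E(g)\le e^{-14d}$, hence $\int(g-f)^2\,\mathrm d\mD_d\le e^{-13d}$. Markov's inequality gives \eqref{eq:closeD}, and Proposition~\ref{prop:correct} gives $\sup_{\mB}|g-f|\le\eps$. The last assertion follows.
\end{proof}

For $R\ge\log K$ one has $K\le e^\Phi$. In the range of Corollary~\ref{cor:threshold}, the number of experiments in Theorem~\ref{thm:ls} is then optimal, up to the constant in the exponent and a polynomial factor in $n$.

\subsection{Implementation considerations}
Theorem~\ref{thm:ls} returns a convex network, but it does not say how to solve the fitting problem. Theorems~\ref{thm:predict} and~\ref{thm:upper} bound the running time, but their predictors need not be convex, and the degrees of the polynomials are too large for direct use.

Proposition~\ref{prop:correct} applies to any network in $\mF(n,K,R)$, however it was trained. If the process belongs to this class, a sufficiently small validation error on $\mD_d$ therefore certifies the result of a local training method on the whole design ball. In the original units, for accuracy of order $T$ and $R\ge\log K$, this suggests Gaussian inputs whose coordinates have standard deviation of order $\rho/\sqrt\Phi$.

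\section{Conclusions}\label{sec:concl}
Log-sum-exp networks and posynomials with bounded weights can be learned in polynomial time from chosen noisy experiments, under any input distribution on a ball and at any temperature. Making them reliable for design is a different problem. In high dimension, and at accuracy of order $T$, its cost is exponential in $\min\{R,(R^2\log K)^{1/3}\}$, where $R=L\rho/T$. The temperature, which is lowered in \cite{cgp} to obtain universality, thus also governs how many experiments a surrogate needs. For $K=n$, the cost ceases to be polynomial when $T$ falls below the order of $L\rho/\log n$.

Two questions remain open. The first is whether a polynomial-time learner can always return a log-sum-exp network of polynomial width. The second is whether a model error comparable to the target accuracy can be tolerated in Theorem~\ref{thm:predict}.

\end{document}
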